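# Discrete-Time Leaky Integrate-and-Fire Networks with Rational Weights Lock to Every Periodic Input

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study discrete-time binary-state neural networks extended with any number of leaky analog units, that is, units whose feedback weight is less than 1 in absolute value. We assume that no analog unit feeds another and that no binary unit reads two analog units. Leaky integrate-and-fire networks with reset by subtraction have this form. We prove that if the weights are rational, then the binary states become periodic under every periodic input. A transient length and a period valid for all initial states can be computed. Hence halting under periodic input is decidable, and these networks accept no non-regular deterministic context-free language. Halting becomes undecidable once a binary unit may read two leaky units. For one leaky unit and rational weights we also decide emptiness of the accepted language. The main proof combines an entropy argument with a new estimate, derived from the Subspace Theorem, of how often a discounted sum can come exponentially close to a rational threshold.

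## I. INTRODUCTION

Binary-state recurrent networks are finite automata [1], whereas analog-state networks with rational weights simulate Turing machines [2]. To locate the transition between the two, Šíma [3], [4] introduced binary-state networks with one extra analog unit (NN1A). He described their languages by means of cut languages [5], showed that some of them are not context-free, and proved regularity under a quasi-periodicity condition on the weights. Later work showed that three analog units suffice for Turing universality [6] and compared NN1A with deterministic pushdown automata [7].

The universal constructions amplify analog values and move them between units. The standard discrete-time spiking networks [8] do neither. Each neuron keeps a decaying membrane potential, compares it with a threshold, and communicates by binary spikes. It is natural to ask whether any number of such neurons, with rational weights, can sustain a computation that a finite automaton cannot.

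Under a constant input, such a network is a piecewise affine contraction. With real parameters even a single neuron can fire aperiodically [9], [14]. Eventual periodicity is known for *generic* parameters in several families of contractions [10], [11], [12], [13], but these results do not apply to prescribed rational weights. For one-dimensional contracted rotations, Laurent and Nogueira [14] proved periodicity at all algebraic parameters. Their proof, like the related work [15], uses the explicit Sturmian form of the aperiodic firing sequences. No such description is available for a recurrent network of many neurons.

In this paper we answer the question for *leaky networks* (Definition 1). These have rational weights and any number of leaky analog units, with no edges between distinct analog units and with each binary unit reading at most one of them. The leak factors may differ, and no quasi-periodicity or genericity is assumed. We prove the following.

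- Under a periodic input, the binary states of a leaky network are eventually periodic, uniformly in the initial state (Theorem 4).
- Leaky networks accept no non-regular deterministic context-free language (Theorem 5).
- Rationality and the leak cannot be dropped from Theorem 4 (Example 2). Allowing a binary unit to read two leaky units makes halting undecidable (Theorem 6).
- For NN1A with rational weights and feedback weight of absolute value less than 1, emptiness and equivalence to a given finite automaton are decidable (Theorem 7).

The idea of the main proof is as follows. An aperiodic computation must produce at least about $\log n$ units of entropy in $n$ steps. New entropy arises only when an analog state passes exponentially close to a threshold. We show that, for rational parameters, these events supply only $o(\log n)$ units under any stationary drive.

The arithmetic tool is the Subspace Theorem [16], [17]. We apply it after multiplying linear forms by a large box of monomials. This device is borrowed from the theory of moving targets [18] and from Corvaja and Zannier [19].

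The paper is organized as follows. Section II defines the networks, and Section III translates them into automata with registers. Section IV contains the main technical result, which is used in Section V to prove periodicity. Section VI concerns computational power. Section VII lists open problems.

## II. NEURAL NETWORKS WITH LEAKY ANALOG UNITS

A network $N$ has finitely many *binary* units, with states in $\{0,1\}$, and $k$ *analog* units, with states in $[0,1]$. When unit $j$ is updated, it computes its excitation
$$\xi_j=w_{j0}+\sum_i w_{ji}y_i$$
from the current states $y_i$. A binary unit takes the state $\sigma_H(\xi_j)$, which is 1 for $\xi_j\ge0$ and 0 otherwise. An analog unit takes the state $\min(1,\max(0,\xi_j))$.

We use the online protocol of [4]. One input symbol from a finite alphabet $\Sigma$ is processed in each *macroscopic step*, during which binary input units are clamped to its code. The step consists of $d\ge1$ successive parallel updates of fixed sets of units, and each analog unit belongs to exactly one of these sets. Given a rational initial state, the language $L(N)$ consists of the words after which a designated binary output unit has state 1.

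**Definition 1:** A network is *leaky* if

- (C1) all its weights and biases are rational;
- (C2) $|w_{jj}|<1$ for every analog unit $j$;
- (C3) no edge joins two distinct analog units, and each binary unit receives an edge from at most one analog unit.

For $k=1$, condition (C3) is void and we obtain the NN1A of [4] with feedback weight of absolute value less than 1.

**Example 1:** A *leaky integrate-and-fire network with reset by subtraction* has potentials $v_i$ and spikes $o_i$ satisfying
$$o_i(t)=\sigma_H\big(v_i(t)-\vartheta_i\big),$$
$$v_i(t+1)=a_iv_i(t)+\sum_j w_{ij}o_j(t)+I_i(x_{t+1})-\vartheta_io_i(t),$$
where $x_1x_2\ldots$ is the input. Suppose that all parameters are rational and $|a_i|<1$. For every large integer $M$, the cube $[-M,M]^k$ is invariant. Rescaling it to $[0,1]^k$ gives a leaky network with $d=2$.

## III. FINITE AUTOMATA WITH LEAKY REGISTERS

We extend the finite automata with a register of [3], [4] to several registers. Let $Q$ be a finite set of states, and let $X=Q\times[0,1]^k$ be the set of *configurations*. A *box* is a set $\{q\}\times I_1\times\dots\times I_k$, where the $I_i$ are intervals of any type, possibly points, with rational endpoints. A *box set* is a finite union of boxes.

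An *automaton with leaky registers* has rational multipliers $a_1,\dots,a_k$ with $0<|a_i|<1$, and a map $\delta_x:X\to X$ for each $x\in\Sigma$. For each $x$, the set $X$ is partitioned into finitely many boxes. On each of them the new state is constant, and each register is either
$$\text{shifted: } z_i\mapsto a_iz_i+b,\qquad\text{or reset: } z_i\mapsto b. \tag{1}$$
The rational *digit* $b$ depends on $x$, $i$ and the box.

For a word $w$, let $\delta_w$ be the map obtained by reading $w$. The preimage of a box set under $\delta_w$ is a computable box set, and equality of box sets is decidable.

**Lemma 1:** From a leaky network one can compute an automaton with leaky registers whose states are the vectors of binary states, whose registers are the analog states, and whose transitions are the macroscopic steps.

*Proof:* Fix the input symbol and follow the $d$ updates. We maintain a partition into boxes on each of which the binary states are constant and the $i$th analog state is $z_i$ (before its update), or $w_{ii}z_i+b$ or a constant (after it). By (C3), every excitation on such a box is an affine function of a single $z_i$. Comparing it with 0 and 1 therefore cuts the box into boxes. We put $a_i=w_{ii}$. If $w_{ii}=0$, the register is always reset and we put $a_i=1/2$. ∎

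Given finitely many additional box sets, we can multiply all registers by a positive integer $D$ so that all digits and all box endpoints become integers. We call this the *integer form*. Its registers range over $[0,D]$. A *cell* is a box each of whose intervals is an integer point or an open interval between consecutive integers. The cell of a configuration and the input symbol determine the new state and all the updates (1).

## IV. THE RARITY OF CRITICAL WORDS

Throughout this section, fix $a=\alpha/\beta$ with coprime integers $\beta>|\alpha|\ge1$. Define $\kappa\ge1$ by
$$|a|=\beta^{-1/\kappa}.$$
Fix also a finite set $B\subset\mathbb Z$ and a constant $H\ge1$ with $|b|\le H(1-|a|)$ for all $b\in B$. The *value* of a word over $B$ is
$$\langle b_1\dots b_n\rangle=\sum_{t=1}^n b_ta^{n-t},$$
which has absolute value at most $H$. This is the sum that a cut language compares with its threshold.

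A nonempty word $b_1\dots b_n$ is *critical* if there is an integer $c$ such that
$$|\langle b_1\dots b_n\rangle-c|\le H|a|^n\qquad\text{and}\qquad \alpha\nmid c-b_n. \tag{2}$$
The first condition says that the value is very close to the threshold $c$. The second says that the preceding threshold $(c-b_n)/a$ is not an integer.

**Theorem 1:** Let $\mu$ be a shift-invariant probability measure on $B^{\mathbb Z}$, and let $f_n$ be the probability that $b_1\dots b_n$ is critical. Then
$$f_1+\dots+f_n=o(\log n).$$

We begin with elementary facts. Given a word $b_1\dots b_N$, let $y_t$ be $\langle b_1\dots b_t\rangle$ minus a nearest integer $c_t$, with $y_0=c_0=0$. For $s\le t$ we have
$$y_t-a^{t-s}y_s=\langle b_{s+1}\dots b_t\rangle-c_t+a^{t-s}c_s .$$
Consequently,
$$|y_t-a^{t-s}y_s|\le1,\qquad \beta^{t-s}(y_t-a^{t-s}y_s)\in\mathbb Z. \tag{3}$$
For $s<t$, this integer is congruent to $\beta^{t-s}(b_t-c_t)$ modulo $\alpha$.

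Suppose that a critical factor of length $m$ ends at position $t$, and let $c$ be its integer in (2). The earlier digits contribute at most $H|a|^m$, so $|\langle b_1\dots b_t\rangle-c|\le 2H|a|^m$. Hence
$$|y_t|\le 2H|a|^m. \tag{4}$$
If $m$ is large, then $c_t=c$, and so
$$\alpha\nmid\beta^{t-s}(y_t-a^{t-s}y_s)\qquad\text{for all } s<t. \tag{5}$$

**Lemma 2:** (i) Every nonempty suffix of a critical word is critical. (ii) For all sufficiently large $m$, two distinct occurrences of critical factors of length $m$ in a word end at least $m/(2\kappa)$ positions apart.

*Proof:* (i) Deleting all but the last $m$ of $n$ digits changes the value by at most $H(|a|^m-|a|^n)$.

(ii) Let the occurrences end at $s<t$. By (3)–(5),
$$\beta^{-(t-s)}\le|y_t-a^{t-s}y_s|\le4H\beta^{-m/\kappa},$$
which gives the claim. ∎

Lemma 2 yields only $f_n=O(1/n)$. The improvement in Theorem 1 rests on the following result, in which $|\cdot|_p$ is the usual $p$-adic absolute value and $\|\cdot\|$ is the maximum norm.

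**Theorem 2 (Subspace Theorem [16]; see [17]):** Let $S$ consist of $\infty$ and finitely many primes. For each $p\in S$, let $\Lambda_{p,1},\dots,\Lambda_{p,m}$ be linearly independent linear forms in $m$ variables with rational coefficients. For every $\varepsilon>0$, the nonzero $\mathbf x\in\mathbb Z^m$ with
$$\prod_{p\in S}\prod_{j=1}^m|\Lambda_{p,j}(\mathbf x)|_p\le\|\mathbf x\|^{-\varepsilon} \tag{6}$$
lie in finitely many proper subspaces of $\mathbb Q^m$.

We will work with sequences indexed by an infinite set of positive integers $N$. Fix a nonprincipal ultrafilter on this set. Limits are taken along the ultrafilter, and "for most $N$" means on a set belonging to it. We identify sequences that agree for most $N$. The rational sequences then form a field, and a sequence with finitely many values is constant.

An *exponent* is an integer sequence $\gamma=O(N)$. Let $\mathcal R$ be the ring of finite sums $\sum c_ja^{\gamma_j}$ with exponents $\gamma_j$ and constant coefficients $c_j\in\mathbb Q$. Let $\mathcal L$ be its field of fractions within the field of rational sequences.

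**Lemma 3:** Powers $a^{\gamma}$ whose exponents have pairwise nonconstant differences are linearly independent over $\mathbb Q$. For every nonzero $F\in\mathcal L$, there are an exponent $\gamma$ and a rational $c\ne0$ such that $F/(ca^\gamma)\to1$, both in $\mathbb R$ and $p$-adically for every prime $p\mid\alpha$.

*Proof:* A nonconstant integer sequence tends to $+\infty$ or $-\infty$. Since $|a|<1$ and $|a|_p<1$, the term with the least exponent dominates any nontrivial combination of the given powers, in all these absolute values. Every element of $\mathcal R$ is such a combination once terms whose exponents differ by a constant are merged. Taking quotients proves the assertion for $\mathcal L$. ∎

**Lemma 4:** Let $v_1,\dots,v_h$ be rational sequences that are linearly independent over $\mathcal L$. Suppose that $|v_i|\le1$ and $\beta^{\ell_i}v_i\in\mathbb Z$ for integer sequences $0\le\ell_i\le N$. Let
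$$u_i=\sum_{j\le i}F_{ij}v_j,\qquad F_{ij}\in\mathcal L,\quad F_{ii}\neq0 .$$
Then for every $\eta>0$ and most $N$,
$$\prod_{i=1}^h\frac{\beta^{\ell_i}|u_i|}{|F_{ii}|}\ge e^{-\eta N}. \tag{7}$$

*Proof:* Multiplying $u_i$ and its coefficients by a nonzero element of $\mathcal L$ does not change (7). We may thus assume that all $F_{ij}\in\mathcal R$.

The group of exponents modulo constants is torsion-free. Hence the exponents occurring in the $F_{ij}$, together with the exponent $N$, generate a free abelian group of finite rank $r\ge1$ modulo constants. Lifting a basis gives a group of exponents $\Gamma\cong\mathbb Z^r$ whose nonzero elements are nonconstant. It is totally ordered by comparison for most $N$.

After absorbing constant powers of $a$ into the coefficients, all exponents in the $F_{ij}$ lie in $\Gamma$. We rescale each row by a power of $a$ so that the least exponent in $F_{ii}$ is 0. Then $F_{ii}$ tends to a nonzero constant. If (7) fails, we have for most $N$
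$$\prod_i\beta^{\ell_i}|u_i|\le e^{-\eta N/2}. \tag{8}$$

Let $\Delta\subset\Gamma$ be the finite set of exponents now occurring, so that $0\in\Delta$. Let $\Phi$ be a cube in $\Gamma\cong\mathbb Z^r$, and put $\Phi'=\Phi+\Delta$. Consider the nonzero vector $\mathbf x$ with coordinates
$$x_{i,\gamma}=a^\gamma v_i\qquad(1\le i\le h,\ \gamma\in\Phi').$$
Let $S$ consist of $\infty$ and the primes dividing $\alpha\beta$. At the primes we take the coordinate forms. At $\infty$ we keep the coordinate form $x_{i,\gamma}$ if $\gamma\notin\Phi$. If $\gamma\in\Phi$, we replace it by the form with constant rational coefficients obtained by expanding $a^\gamma u_i$.

This last form contains $x_{i,\gamma}$ with a nonzero coefficient. Its other variables $x_{j,\gamma'}$ have $j<i$, or $j=i$ and $\gamma'>\gamma$. The forms at $\infty$ are therefore triangular, and so independent.

We have $\prod_{p\in S}|a^\gamma|_p=1$ and $\prod_{p\in S\setminus\{\infty\}}|v_i|_p\le\beta^{\ell_i}$. By (8), the left side of (6) is at most
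$$e^{-\eta N|\Phi|/2}\,\beta^{hN|\Phi'\setminus\Phi|}.$$
As the cube grows, $|\Phi'\setminus\Phi|/|\Phi|\to0$. We fix a cube, independent of $N$, for which this bound is at most $e^{-N}$.

For a suitable integer constant $T$, the vector $(\alpha\beta)^{TN}\mathbf x$ is integral and has norm $e^{O(N)}$. This scaling does not change the left side of (6). So (6) holds with a fixed $\varepsilon>0$ for most $N$. By Theorem 2, one nontrivial rational relation
$$\sum_iv_i\sum_{\gamma\in\Phi'}c_{i,\gamma}a^\gamma=0$$
holds for most $N$. The independence of the $v_i$ over $\mathcal L$ makes each inner sum zero. Lemma 3 then makes every $c_{i,\gamma}$ zero, a contradiction. ∎

The next lemma says that a critical word cannot be almost covered many times over by shorter critical words of comparable length. Fix integers $\theta\ge8\kappa$ and $G>4\kappa^2$.

**Lemma 5:** For every $K$, the following holds for all sufficiently large $s$. Let $b_1\dots b_N$ be a critical word of length $N=\theta^s$, and let $S_1,\dots,S_G$ be pairwise disjoint, possibly empty, subsets of $\{s-K,\dots,s-1\}$. Then for some $g$, more than $N/(2\kappa)$ positions of the word lie in no critical factor of length $\theta^r$ with $r\in S_g$.

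*Proof:* Suppose that there are counterexamples for infinitely many $N$, and regard their data as sequences in $N$.

For each $g$, consider the intervals of positions occupied by the critical factors in question, and choose a minimal subfamily with the same union. No chosen interval of this family contains another, and no position lies in three of them. So the family has at most $2\theta^K$ members. We number them from left to right. Their number and the ratios of their lengths to $N$ are constant for most $N$.

To a chosen interval ending at $t$ we attach the sequence $y_t$. We call a set of chosen intervals *independent* if the attached sequences are linearly independent over $\mathcal L$.

*Step 1: Every independent set has total length at most $\kappa N$.*

Let its intervals end at $t_1<\dots<t_h$ and have lengths $m_1,\dots,m_h$. Put $t_0=0$ and
$$\ell_j=t_j-t_{j-1},\qquad v_j=y_{t_j}-a^{\ell_j}y_{t_{j-1}}. \tag{9}$$
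Then $y_{t_i}=\sum_{j\le i}a^{t_i-t_j}v_j$, so the $v_j$ are independent. By (3), Lemma 4 applies with $u_i=y_{t_i}$ and $F_{ii}=1$. Together with (4), it gives
$$\beta^N(2H)^h\beta^{-\sum m_j/\kappa}\ge e^{-\eta N}$$
for every $\eta>0$ and most $N$. Since $\sum m_j/N$ is constant, it is at most $\kappa$.

*Step 2: Each of the $G$ families contains an independent set of total length at least $N/(2\kappa)$.*

Let the intervals of the family end at $t_1<\dots<t_J$ and have lengths $m_1,\dots,m_J$. Put $t_0=0$ and $t_{J+1}=N$, and define $\ell_j,v_j$ by (9) for $j\le J+1$.

Let $I$ be the set of $j$ for which $y_{t_j}$ is outside the $\mathcal L$-span of $y_{t_1},\dots,y_{t_{j-1}}$. For every $j$, the first $j$ of the $y$'s and the first $j$ of the $v$'s have the same span. Hence both $(y_{t_j})_{j\in I}$ and $(v_j)_{j\in I}$ are bases of the full span. In particular,
$$y_N=\sum_{j\in I}F_jv_j\qquad\text{with } F_j\in\mathcal L .$$

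The whole word is critical, so $\alpha\nmid\beta^Ny_N$ by (5). Thus $|y_N|_p>|\alpha|_p$ for some fixed prime $p\mid\alpha$ and most $N$. By (3), all $|v_j|_p\le1$, so $|F_i|_p>|\alpha|_p$ for some $i\in I$. The exponent that Lemma 3 associates with $F_i$ is therefore bounded above. It follows that $|F_i|$ is bounded below by a positive constant.

Apply Lemma 4 to $(v_j)_{j\in I}$, listing $v_i$ last, with $u_i=y_N$ and $u_j=v_j$ for $j\ne i$. Since $|v_j|\le1$ and $|y_N|\le2H\beta^{-N/\kappa}$, we obtain
$$\lim\frac1N\sum_{j\in I}\ell_j\ge\frac1\kappa .$$

The left endpoints of the intervals increase with $j$. So a position in $(t_{j-1},t_j]$ that is outside the $j$th interval is not covered by the family. Neither is any position after $t_J$. At most $N/(2\kappa)$ positions are uncovered, whence
$$\sum_{j\in I}\ell_j\le\sum_{j\in I,\ j\le J}m_j+\frac N{2\kappa}.$$
This proves Step 2.

*Step 3: Combining the families.*

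For $r=1,\dots,K$, let $\rho_r$ be the largest size of an independent set of chosen intervals of length $N\theta^{-r}$. Different families use different lengths, so Step 2 gives
$$\sum_r\rho_r\theta^{-r}\ge\frac G{2\kappa}.$$
Build an independent set greedily, taking longer intervals first. At stage $r$, at least $\rho_r-\sum_{r'<r}\rho_{r'}$ intervals are added. The total length, divided by $N$, is thus at least
$$\sum_r\rho_r\Big(\theta^{-r}-\sum_{r'>r}\theta^{-r'}\Big)\ge\frac12\sum_r\rho_r\theta^{-r}\ge\frac G{4\kappa}>\kappa .$$
This contradicts Step 1. ∎

*Proof of Theorem 1:* Let $U_r$ be the event that position 0 lies in a critical factor of length $\theta^r$. Fix $K$ and consider $K$ consecutive, sufficiently large indices. We distribute them, in increasing order, among initially empty sets $S_1,\dots,S_G$. At each stage, write $W_g=\bigcup_{r\in S_g}U_r$.

Let $s$ be the next index, put $N=\theta^s$, and let $Z_t$ be the event that the factor at positions $(t-N,t]$ is critical. On $Z_0$, Lemma 5 applies to that factor. Critical factors of length at most $N/\theta$ that cross its boundary cover at most $2N/\theta\le N/(4\kappa)$ further positions. So for some $g$, at least $N/(4\kappa)$ positions in $(-N,0]$ lie in no critical factor of the whole sequence of length $\theta^r$ with $r\in S_g$. Taking expectations and using shift invariance gives
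$$\frac{Nf_N}{4\kappa}\le\sum_{g=1}^G\sum_{t=0}^{N-1}\mu(Z_t\setminus W_g).$$
The events $Z_0,\dots,Z_{N-1}$ have union $U_s$. By Lemma 2(ii), at most $2\kappa+1\le3\kappa$ of them occur together. Hence some $g$ satisfies
$$\mu(U_s\setminus W_g)\ge\frac{Nf_N}{12\kappa^2G},$$
and we put $s$ into this $S_g$.

The sum $\sum_g\mu(W_g)$ never exceeds $G$. Therefore the sum of $\theta^sf_{\theta^s}$ over the $K$ indices is at most $12\kappa^2G^2$. This bound does not depend on $K$, so
$$\sum_{r\le s}\theta^rf_{\theta^r}=o(s).$$
By Lemma 2(i), the sequence $f_n$ is nonincreasing. Thus
$$\sum_{n<\theta^{s+1}}f_n\le\theta\sum_{r\le s}\theta^rf_{\theta^r}=o(s),$$
which proves the theorem. ∎

## V. LEAKY NETWORKS AND PERIODIC INPUTS

**Theorem 3:** For every automaton with leaky registers, every nonempty word $w$ and every box set $E$, there are computable integers $T\ge0$ and $P\ge1$ such that
$$\delta_w^{-(n+P)}(E)=\delta_w^{-n}(E)\qquad\text{for all } n\ge T .$$

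We first set up the proof. By storing the position within $w$ in the finite state, we turn the reading of $www\ldots$ into the iteration of a single map of type (1). We pass to the integer form, in which $E$ is a union of cells. Let $\mathcal C$ be the finite set of cells.

The *itinerary* of a configuration is the sequence of cells that it visits. A finite word over $\mathcal C$ is *admissible* if it occurs in an itinerary. It is *branching* if it has two admissible extensions by one letter on the right. Let $\Omega$ be the set of infinite words all of whose prefixes are admissible. It is compact and shift-invariant, and it contains all itineraries.

Each cell assigns a digit to each register, so a word over $\mathcal C$ determines $k$ digit words. For register $i$, we define critical words using $a_i=\alpha_i/\beta_i$ and a sufficiently large $H\ge D$.

**Lemma 6:** If a nonempty word is branching, then one of its digit words is critical.

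*Proof:* Let the word have length $n$. Take two computations that follow it at times $0,\dots,n-1$ and are in different cells at time $n$. Their states at time $n$ agree. So some register $i$ has values $z_n\ne z_n'$ with an integer $c$ in the closed interval between them.

This register was never reset, since otherwise the two values would agree. If $b_1\dots b_n$ is its digit word, then
$$z_n=\langle b_1\dots b_n\rangle+a_i^nz_0,$$
and likewise for $z_n'$. Hence $|\langle b_1\dots b_n\rangle-c|\le D|a_i|^n$.

If $\alpha_i$ divided $c-b_n$, then $(c-b_n)/a_i$ would be an integer in the closed interval between the distinct values $z_{n-1}$ and $z'_{n-1}$. This is impossible, because both computations are in the same cell at time $n-1$. ∎

*Proof of Theorem 3:* Let $\kappa$ now be the largest of the constants $\kappa$ of the registers. Choose $n_0$ so that Lemma 2(ii) holds for every register and all $m\ge n_0/2$. Call a word of length $n\ge n_0$ *repetitive* if it has a period $\pi\le n/(8\kappa)$.

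*Step 1: After a repetitive factor, a word $\omega\in\Omega$ keeps its period $\pi$ forever.*

The prefix and the suffix of length $n-\pi$ of the factor are the same word $u$. Suppose that $u$ is branching. By Lemmas 6 and 2(i), one of its digit words has a critical suffix of length $n-2\pi\ge3n/4$. By periodicity, this suffix also occurs $\pi$ positions earlier. This contradicts Lemma 2(ii).

So $u$ is not branching, and both of its occurrences are followed by the same letter. The period therefore extends by one position, and we repeat the argument.

*Step 2: Every $\omega\in\Omega$ has a repetitive factor.*

Suppose not. Then two occurrences in $\omega$ of a word of length $n\ge n_0$ are more than $n/(8\kappa)$ positions apart. Take a weak limit point of the uniform distributions on the first $t$ shifts of $\omega$, as $t\to\infty$. It is a shift-invariant probability measure on $\Omega$, which we extend to a stationary two-sided process.

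Every word of length $n\ge n_0$ has probability at most $8\kappa/n$. So the Shannon entropy $h_n$ of $n$ consecutive letters satisfies
$$h_n\ge\log n-\log(8\kappa). \tag{10}$$

On the other hand, $h_{m+1}-h_m$ is the conditional entropy of a letter given the preceding $m$ letters. This letter is determined unless those letters form a branching word. By Lemma 6,
$$h_{m+1}-h_m\le\log|\mathcal C|\sum_{i=1}^kf^{(i)}_m,$$
where $f_m^{(i)}$ is the probability that $m$ consecutive digits of register $i$ form a critical word. Each digit process is stationary, so Theorem 1 gives $h_n=o(\log n)$. This contradicts (10).

*Step 3: Uniformity.*

By Steps 1 and 2, every $\omega\in\Omega$ is eventually periodic and has a prefix that no other element of $\Omega$ shares. So $\Omega$ is discrete. Being compact, it is finite. All itineraries therefore have a common transient length and a common period, and the existence of $T$ and $P$ follows.

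To find them, compute the box sets $E,\ \delta_w^{-1}(E),\ \delta_w^{-2}(E),\dots$ until two coincide. ∎

**Theorem 4:** Given a leaky network and a nonempty word $w$, one can compute $T\ge0$ and $P\ge1$ with the following property. On the input $www\ldots$, from every initial state, the binary states after $\tau$ and after $\tau+P$ macroscopic steps agree for all $\tau\ge T$. In particular, it is decidable whether the output unit ever fires on this input from a given rational initial state.

*Proof:* Use Lemma 1, and apply Theorem 3 to the finitely many box sets $\delta_u^{-1}(\{q\}\times[0,1]^k)$, where $q\in Q$ and $u$ is a proper, possibly empty, prefix of $w$. Take the largest transient length and a common multiple of the periods, and multiply both by $|w|$. For the last assertion, simulate $T+P$ steps. ∎

By Example 1, Theorem 4 covers every network of that example with rational parameters and leak factors of absolute value less than 1.

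## VI. THE COMPUTATIONAL POWER OF LEAKY NETWORKS

Leaky networks accept some non-context-free languages [4]. Nevertheless, they cannot count beyond the power of a finite automaton, however many analog units they have. The last assertion of the next theorem should be compared with the statement for one analog unit in [7].

**Theorem 5:** Let $N$ be a leaky network and let $u_0,\dots,u_h,w_1,\dots,w_h$ be words. There are computable $T\ge 0$ and $P\ge1$ such that membership of
$$u_0w_1^{n_1}u_1\cdots w_h^{n_h}u_h$$
in $L(N)$ does not change when any $n_j\ge T$ is increased by $P$. Consequently, if $L(N)$ is deterministic context-free, then it is regular.

*Proof:* The accepting configurations form a box set. We pull it back through the factors from right to left. By Theorem 3, pulling finitely many box sets back through all powers of $w_j$ produces only finitely many box sets, with eventually periodic dependence on $n_j$. Induction gives the first assertion.

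Let $L$ be a non-regular deterministic context-free language. Jančar and Šíma [20] proved that there are words $v,x,w,y,z$, and a language $L'$ equal to $L$ or to its complement, such that for all $m,n\ge1$,
$$\big(vx^mwy^{n-1}z\notin L'\ \text{ and }\ vx^mwy^nz\in L'\big)\iff m=n .$$
If $L=L(N)$, the left side has the same truth value for $m=n$ and for $m=n+P$ when $n$ is large. This is a contradiction. ∎

We next show that none of the three conditions of Definition 1 can be dropped from Theorem 4.

**Example 2:** One binary unit and one analog unit can implement the map
$$z\mapsto az+b-\sigma_H(az+b-1).$$
For each $0<a<1$, there are real $b$ for which this contracted rotation has an irrational rotation number [14]. The binary unit then fires aperiodically, so (C1) is needed.

For $a=3/2$, $b=0$ and initial value $1/2$, the value at time $t$ has denominator $2^{t+1}$. The map is expanding on each piece, so two values in $[0,1]$ with the same future firing sequence are equal. The firing is again aperiodic, so (C2) is needed.

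**Theorem 6:** Weaken (C3) by allowing a binary unit to receive edges from two analog units. Then it is undecidable whether the output unit ever fires under a constant input from a given rational initial state.

*Proof:* A FRACTRAN program is a list of positive fractions $g_1,\dots,g_r$. It replaces the current positive integer $n$ by $g_jn$ for the first $j$ making this an integer, and halts if there is none. Halting from a given integer is undecidable [21]. Multiplying the fractions by a large prime that divides no denominator does not affect halting, so we assume that all $g_j>1$.

Choose positive integers $e_0,\dots,e_r$ with $e_j/e_0=g_j/(g_j-1)$ for $j\ge1$. Analog unit $j$ has feedback weight $2^{-e_j}$ and can be saturated to 1 by a binary signal. In each macroscopic step, layers of binary units carry out the comparisons below and a transition of a finite control [1]. The analog units are then updated.

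Unit 0 is set to 1 at time 1 and is never set again. The control counts up to the initial integer and keeps the time modulo the product of the denominators.

The current integer $n$ is represented by the current time. At time $n$, the control finds the applicable $j$, and fires the output if there is none. Otherwise it sets $z_j(n+1)=1$ and waits for the first time $t>n$ at which
$$2^{-e_j}z_j(t)\le2^{-e_0}z_0(t).$$
This inequality says that $e_j(t-n)\ge e_0t$, so it first holds at $t=g_jn$. The network thus simulates the program. ∎

Finally, we return to the model of [4]. With one leaky unit, verification is possible over all inputs, periodic or not. The proof does not use Section IV.

**Theorem 7:** For a leaky network $N$ with one analog unit and a given regular language $R$, it is decidable whether $L(N)=\emptyset$, whether $L(N)\subseteq R$, and whether $R\subseteq L(N)$.

*Proof:* By taking products with a finite automaton, it suffices to compute the reachable cells of an automaton with one leaky register. We use the integer form, with an integer initial value and multiplier $a=\alpha/\beta$.

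Fix an open cell $O$. Let $U_n$ be the set of configurations from which $O$ can be reached in at most $n$ steps, without a reset and through open cells only. These sets are open, increasing and computable. We claim that their union $U$ equals some $U_n$.

First, $U$ has finitely many components. Only finitely many components have an integer endpoint, and $O$ is one of them. Let $\lambda>0$ be their least length. We show by induction on $n$ that every component meeting $U_n$ has length at least $\lambda$.

Let a point of $U_{n+1}$ be shifted into a component of length at least $\lambda$. The affine preimage of that component also has length at least $\lambda$, since $|a|<1$. Its intersection with the cell of the point lies in $U$. This intersection either is the whole preimage or has an integer endpoint. In both cases, the component of the point has length at least $\lambda$.

Next, call an end of a component *slow* if no subinterval adjoining that end is contained in a single $U_n$. Suppose that slow ends exist. Let $Z$ be the union of the open subintervals of length $\eta$ adjoining them. For small $\eta$, each input symbol shifts either all or none of each such subinterval into $U$.

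In the first case, the image has length less than $\eta$, and the slow end is mapped to a slow end. Indeed, otherwise a smaller subinterval adjoining it would lie in a single $U_n$. So the image lies in $Z$. Hence a computation from $Z$ that stays in $U$ without a reset never leaves $Z$. But $Z$ is disjoint from $O=U_0$, which contradicts $Z\subseteq U$.

There are thus no slow ends, and compactness gives $U=U_n$ for some $n$. We compute $U$ by iterating until $U_{n+1}=U_n$.

It remains to treat integer values. On a computation without resets between two integer values, every value lies in $\mathbb Z[1/\beta]\cap\mathbb Z[1/\alpha]=\mathbb Z$. So a computation that leaves the integers can return only by a reset. The reachable cells are therefore obtained from the initial cell by closing under three effective rules:

- add the integer successors of a reachable integer configuration;
- add an open cell $O$ if a successor of a reachable integer configuration lies in its set $U$;
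- add the result of any reset that is applied on a reachable open cell. ∎

## VII. CONCLUSION

We have shown that networks with rational weights and any number of leaky analog units respond to periodic input as finite automata do, provided that analog units do not feed one another and no binary unit reads two of them. A comparison of two decaying values is already enough to make halting undecidable. Among leaky units, it is thus the way their states are read that decides universality, whatever their number.

Several questions remain open. The transient length and the period in Theorem 4 are computable, but the proof gives no explicit bound on them. We do not know whether Theorem 7 extends to two analog units. We also do not know whether every context-free language accepted by a leaky network is regular, even with one analog unit.
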